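# Deleting a Few Random Nodes Provably Makes Anonymous GNNs Universal on Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) without node identifiers or random features is bounded by the Weisfeiler-Leman test, and cannot even estimate the triangle density of every graph. Whether this barrier survives a small perturbation of the input has been understood mainly when many edges are random. We show that on dense graphs it does not survive the deletion of a constant number of random nodes. Specifically, (a) after such a deletion from an arbitrary graph, all large eigenvalues are simple and their eigenvectors are reachable from the constant signal, with inverse-polynomial margins; (b) a fixed linear block with a residual connection and batch normalization then extracts the span of these eigenvectors in $O(\log n)$ steps; (c) consequently, every graph parameter that is continuous in the cut distance is approximated by one anonymous GNN whose weights do not depend on $n$. Universality on samples of all graphons follows as a special case, including graphons without any edge noise.

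## 1 Introduction

Message-passing GNNs are *anonymous* when all nodes start from the same feature. Such networks are cheap, deterministic and permutation invariant. Their weakness is that they cannot separate graphs that the Weisfeiler-Leman (WL) test does not separate (Morris et al., 2019; Xu et al., 2019). Two equal cliques with loops and a balanced complete bipartite graph receive the same output, although their triangle densities are $1/4$ and $0$.

The obstruction persists on large random graphs. At fixed depth, an anonymous GNN converges to a limit that confuses all graphons with the same constant degree (Keriven et al., 2021; Böker et al., 2023). Norm-constrained graph convolutional networks of logarithmic depth fail on such pairs too (Magner et al., 2019). Keriven et al. (2021) added node identifiers, proved universality for several special models, and described a general universality theorem on random graphs as out of reach. This leads to the question:

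> *How much randomness must an input graph contain before one anonymous GNN can approximate its large-scale properties, at all sizes?*

We show that no random graph model is needed. An adversary may choose the graph, provided that a bounded number of random nodes then go missing. The network is not told which ones.

Our starting point is the analysis of oversmoothing by Scholkemper et al. (2025). They show that a linear GNN with residual connections reaches exactly a Krylov subspace. They also show that batch normalization (BatchNorm) turns message passing into subspace iteration for the centered graph operator, whatever the weights are. The latter result assumes that the input features have full rank on the top eigenspace, which, as they note, fails for constant features. We prove that after a few deletions the Krylov subspace of the constant signal satisfies this assumption.

**We make the following contributions:**

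- We prove that deleting $O(1)$ random nodes makes the large eigenvalues of any weighted graph quantitatively controllable (Theorem 4.1).
- We give graph-independent weights for which BatchNorm keeps subspace iteration well conditioned at every sufficiently large depth (Propositions 4.3 and 4.4).
- We deduce universality on arbitrary perturbed graphs and on samples of every graphon (Theorem 5.2 and Corollary 5.3).
- We show that deletions are necessary, and that logarithmic depth is optimal for Lipschitz layers (Proposition 5.4).

## 2 Related Work

**Universality across graph sizes.** Böker et al. (2023) and Keriven and Vaiter (2023) characterize what fixed-depth message passing computes on graphons. Universality in the cut distance is known for networks with tensors of unbounded order (Herbst and Jegelka, 2025). Random node features give universality at each fixed size (Abboud et al., 2021), but not in general across sizes (Nerem et al., 2026). Recurrent GNNs can simulate all WL-invariant algorithms (Rosenbluth and Grohe, 2025), which leaves open when such algorithms suffice. Papp et al. (2021) and Cotta et al. (2021) introduced node deletion as a way to gain expressive power. We show that boundedly many deletions suffice for each cut-continuous target at a given accuracy.

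**Random and perturbed graphs.** The WL test identifies almost all graphs (Babai et al., 1980). It also identifies an arbitrary graph after $O(n\log n)$ random edge flips (Anastos et al., 2025). Our conclusion is approximate rather than exact, but it needs only $O(1)$ random choices and is attained by a fixed network. On the spectral side, O'Rourke and Touri (2016) proved Godsil's conjecture that in $G(n,1/2)$, with high probability, no eigenvector is orthogonal to the constant vector. Simple eigenvalues and the absence of missing frequencies are also the conditions under which Wang and Zhang (2022) prove linear GNNs universal. Theorem 4.1 establishes both for the large eigenvalues, with no assumption on the edges.

**Normalization and subspace iteration.** Huang et al. (2022) and Eliasof et al. (2023) compute eigenvectors by normalized propagation from informative or random features. Meterez et al. (2024) use a determinant potential to show that BatchNorm with random rotations orthogonalizes features. We use the same potential with a fixed list of rotations.

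## 3 Notation and Preliminaries

**Notation.** A graph $G$ on $n$ nodes is a symmetric matrix $A\in[0,1]^{n\times n}$, so weights and loops are allowed. For node signals we use $\langle x,y\rangle=x^\top y/n$ and its norm $\|x\|$. The Euclidean norm of a coefficient vector is $|c|$. For $X\in\mathbb R^{n\times r}$, let $\Gamma(X)=X^\top X/n$ and $\|X\|^2=\operatorname{tr}\Gamma(X)$. Set

$$S=A/n,\qquad P=I-\mathbf 1\mathbf 1^\top/n,\qquad M=PSP,\qquad b=PS\mathbf 1 .$$

The squared eigenvalues of $M$ sum to at most $1$, so at most $\theta^{-2}$ eigenvalues exceed $\theta$ in modulus. We write $G^{-K}$ for $G$ with $K$ uniformly random distinct nodes deleted.

**Normalization layers.** BatchNorm acts on each column by

$$\operatorname{BN}(x)=\frac{Px}{\sqrt{\|Px\|^2+\gamma}},$$

where $\gamma\ge0$ is the usual stabilizer and $0/0=0$. Statistics are taken over the nodes of one graph.

**Anonymous GNNs.** The input is $X=\mathbf 1$. A layer either applies BatchNorm to some columns, or maps $X$ to $\phi(X,SX)$, where $\phi$ is a row-wise linear map or ReLU multilayer perceptron (MLP). The output is an MLP of the mean row.

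**Graphons.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. A graph is identified with its step function. The cut norm is $\|U\|_\square=\sup_{I,J}|\int_{I\times J}U|$, over measurable sets $I,J$. The cut distance $\delta_\square$ is the infimum of $\|W-W'\|_\square$ over measure-preserving relabelings. A *continuous graph parameter* is a $\delta_\square$-continuous real function on graphons. Examples include all subgraph densities and the density of the maximum cut (Lovász, 2012).

A *sample* of $W$ has independent uniform positions $x_1,\dots,x_n$. Its edges are either independent with probabilities $W(x_i,x_j)$, or deterministic with these weights.

## 4 Main Results: Reaching Every Large Eigenvector

All proofs are in Appendix B.

### 4.1 A few deletions expose the large eigenvalues

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M$ of modulus greater than $\theta$, listed with multiplicity, and let $v_1,\dots,v_m$ be orthonormal eigenvectors. For $\tau\in(0,1]$, call the graph **$(\theta,\tau)$-controllable** if

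$$|\lambda_i-\lambda_{i'}|\ge\tau\quad(i\ne i'),\qquad |\langle v_i,b\rangle|\ge\tau\quad(1\le i\le m).$$

A regular graph has $b=0$, so it fails this condition whenever $m\ge1$. The next result says that all such failures are fragile.

**Theorem 4.1.** *For all $\theta,\delta\in(0,1)$ there are $K,C,n_0$ such that, for every $n\ge n_0$ and every graph $G$ on $n+K$ nodes, $G^{-K}$ is $(\theta,n^{-C})$-controllable with probability at least $1-\delta$.*

The proof shows that a determinant measuring controllability is an analytic function of the node weights, and that it never vanishes identically. It may vanish to high order, so we detect it by a mixed difference over several independent groups of deletions.

**Remark 4.2.** If $Sv=\lambda v$ and $v\perp\mathbf 1$, then $Mv=\lambda v$ and $v\perp b$. Hence, in a controllable graph, every eigenvalue of $S$ of modulus greater than $\theta$ is simple, and its eigenvector is not orthogonal to $\mathbf 1$. These eigenvectors therefore have a canonical order and sign. They also lie in the Krylov subspace of $\mathbf 1$, so they are *structural* in the sense of Scholkemper et al. (2025).

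### 4.2 BatchNorm amplifies what the deletions expose

Margins of size $n^{-C}$ are invisible to a fixed Lipschitz readout. They must be amplified without letting the features collapse onto one eigenvector.

For width $r$, list the identity matrix and the $\binom r2$ rotations by $45^\circ$ in a coordinate plane. A *sweep* applies $X\mapsto\operatorname{BN}(XQ)Q^\top$ once for each $Q$ in this list. For either choice of sign, define

$$X^{(0)}=\operatorname{BN}\big([S\mathbf 1,\dots,S^r\mathbf 1]\big),\qquad X^{(t+1)}=\operatorname{Sweep}^{1152r^5}\!\Big(\operatorname{BN}\big(2X^{(t)}\pm SX^{(t)}\big)\Big).\tag{1}$$

This block has no activation function and no trainable weights. Its iterates are centered and satisfy $\|X^{(t)}\|^2\le r$. Let $\Phi(X)=-\log\det\Gamma(X)$.

**Proposition 4.3.** *Let $0\le\gamma\le1/(288r^7)$, and suppose $X^{(t)}$ has rank $r$. Then*

$$\operatorname{span}X^{(t+1)}=(2I\pm M)\operatorname{span}X^{(t)},\qquad \Phi(X^{(t+1)})\le\max\{r,\ \Phi(X^{(t)})-r\}.$$

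The residual term limits the volume that message passing can destroy, and the sweeps restore more than was lost.

The right width depends on the graph, so we run all widths in parallel. Let $k=\lceil\theta^{-2}\rceil$. Let $Z^{(t)}$ collect $S\mathbf 1$ and the iterates (1) for $r=1,\dots,k$ and both signs. It has $d=1+k(k+1)$ columns, and $\|Z^{(t)}\|^2\le d$.

**Proposition 4.4.** *Let $G$ be $(\theta,\tau)$-controllable, let $0\le\gamma\le1/(288k^7)$, and let $t\ge1+(k+1)\log(1/\tau)$. For every unit eigenvector $v$ of $M$ with $|\lambda|\ge2\theta$, there is $c$ with $|c|\le e^k$ and*

$$\|v-Z^{(t)}c\|\le(2/\tau)^k e^{-\theta t/4}.$$

**Comparison with positional encodings.** Eigenvectors are usually supplied to a GNN from outside, in order to overcome the WL bound. Theorem 4.1 and Proposition 4.4 show that, after a few deletions, the leading ones are approximated by bounded linear readouts of a network that obeys this bound.

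## 5 Anonymous GNNs Become Universal

### 5.1 One network for all sizes

Rounding the large eigenvectors gives a weakly regular partition (Frieze and Kannan, 1999; Szegedy, 2011). A soft version of this rounding can be done by a fixed network.

**Proposition 5.1.** *Let $f$ be a continuous graph parameter and $\epsilon>0$. There are $\theta\in(0,1)$ and a head, consisting of MLPs, one message-passing step and mean pooling, with the following property. Let $k,d$ be as above. Suppose that $Z\in\mathbb R^{n\times d}$ contains the column $S\mathbf 1$, that $\|Z\|^2\le d$, and that every unit eigenvector of $M$ with $|\lambda|\ge2\theta$ is within $\theta$ of some $Zc$ with $|c|\le e^k$. Then the output of the head on $(G,Z)$ is within $\epsilon$ of $f(G)$.*

Attaching this head to $Z^{(t)}$ gives our main result.

**Theorem 5.2.** *Let $f$ be a continuous graph parameter and $\epsilon>0$. There are $\gamma_0>0$ and an anonymous GNN $\mathcal N_t$, made of a fixed input stage, a fixed block repeated $t$ times and a fixed head, with the following property. For every $\delta\in(0,1)$ there are $K,C,n_0$ such that, for all $\gamma\in[0,\gamma_0]$, all $n\ge n_0$ and every graph $G$ on $n+K$ nodes,*

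$$\Pr\Big(|\mathcal N_t(G^{-K})-f(G)|\le\epsilon\ \text{ for all }t\ge C\log n\Big)\ge1-\delta .$$

No stopping rule is needed, since additional depth preserves the guarantee.

**Corollary 5.3.** *Take the network and constants of Theorem 5.2.*

1. *There is $n_1$ such that, for every graphon $W$ and $n\ge n_1$, a sample $G_n$ of $W$ satisfies $|\mathcal N_t(G_n)-f(W)|\le2\epsilon$ for all $t\ge C\log n$, with probability at least $1-2\delta$.*
2. *Clip the output to $[\min f,\max f]$, and choose $\delta$ with $\delta(\max f-\min f)\le\epsilon$. For $n\ge n_0$, $t\ge C\log n$ and every graph $G$ on $n+K$ nodes, the average of $\mathcal N_t$ over all $K$-node-deleted subgraphs is within $2\epsilon$ of $f(G)$.*

Part 1 involves no deletion and no assumption on $W$. It covers repeated eigenvalues, constant degrees, and $\{0,1\}$-valued kernels such as those of geometric graphs. Part 2 is a deterministic worst-case statement.

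### 5.2 Deletions and depth are both needed

**Proposition 5.4.** *Let $f$ be the triangle density, fix $K$, and let $n\to\infty$ through even integers. The network may depend on $n$.*

1. *For every anonymous GNN there is a graph $G$ on $n+K$ nodes such that the output on $G^{-K}$ misses $f(G)$ by more than $1/10$ with probability at least $2^{-K}\binom K{\lfloor K/2\rfloor}-o(1)$. Thus $K=\Omega(\delta^{-2})$ is necessary.*
2. *Fix $\gamma>0$ and $\Lambda\ge1$. Suppose every row-wise map and the readout are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at $0$. There is $c>0$ such that, with at most $c\log n$ layers, this failure probability is $1$ for large $n$.*

## 6 Discussion

The mechanisms that prevent oversmoothing also amplify the asymmetry left by a few missing nodes. On dense graphs, this is enough to remove the WL barrier for all cut-continuous targets. There is no conflict with the known graphon limits of GNNs, because those limits keep the depth fixed as $n$ grows.

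The results have three limitations. The constants $K,C,n_0$ come from compactness and are not explicit. The head may be very large in terms of $1/\epsilon$, and we assume exact arithmetic and do not analyze training. Finally, the cut distance is uninformative for graphs with $o(n^2)$ edges, so a sparse analogue remains open.

## A Further Background

Let $\mu$ be Lebesgue measure on $[0,1]$, let $T_U$ be the integral operator with kernel $U$, and let $P$ also denote centering in $L^2(\mu)$. We use the following published facts. The first three are in Lovász (2012, Chapters 8–10).

**(F1)** The space of graphons is compact under $\delta_\square$. Every sequence has a subsequence that, after measure-preserving relabelings, converges in cut norm.

**(F2)** For symmetric $U$ with $|U|\le1$, we have $\|U\|_\square\le\|T_U\|_{\rm op}\le(4\|U\|_\square)^{1/4}$. By Weyl's inequality, the ordered positive and negative eigenvalues of $PT_WP$ are therefore $\delta_\square$-continuous in $W$.

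**(F3)** For either kind of sample, $\delta_\square(G_n,W)\to0$ in probability, uniformly in $W$.

**(F4)** (Kato, 1966, Chapters II and VII.) Let $L(s)$ be an analytic family of compact self-adjoint operators, and let $\lambda\neq0$ be an eigenvalue of $L(0)$ with eigenprojection $\Pi$. The eigenvalues near $\lambda$ form analytic branches. Their slopes at $0$ are the eigenvalues of $\Pi L'(0)\Pi$ on the range of $\Pi$. If $\lambda$ is simple, its unit eigenvector can be chosen analytically.

**(F5)** ReLU MLPs represent every continuous piecewise linear function with finitely many pieces (Arora et al., 2018). Hence they approximate continuous functions uniformly on compact sets.

## B Proofs

### B.1 A small reweighting leaves no large eigenvalue hidden

Fix a graphon $W$ and write $T=T_W$. For $w\in L^\infty$ with $w\ge1/2$, let $L_w=w^{1/2}Tw^{1/2}$. Call $w$ *$\theta$-good* if no eigenfunction of $L_w$ with $|\lambda|>\theta$ is orthogonal to $w^{1/2}$.

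**Lemma B.1.** *For every $\theta>0$, there are $\theta$-good weights $w$ with $\int w=1$ arbitrarily close to $1$ in $L^\infty$.*

*Proof.* Choose $\theta'\in(0,\theta/2)$ such that $\pm\theta'$ are not eigenvalues of $T$. It suffices to find $\theta'$-good weights arbitrarily close to $1$, and to divide them by their integrals.

Suppose that some ball around $1$ contains none. After shrinking the ball, the eigenvalues of $L_w$ of modulus greater than $\theta'$ form a fixed finite number of ordered continuous functions $\lambda_i(w)$.

*Step 1: the eigenvalues are simple on an open set.* Take $w$ in the ball that maximizes the number of distinct $\lambda_i(w)$. No eigenvalue splits near this $w$. For $h\in L^\infty$, consider the family

$$L_{we^{sh}}=e^{sh/2}L_we^{sh/2}.$$

Its derivative at $0$, compressed to an eigenspace, is $\lambda\Pi h\Pi$. By (F4), this is a multiple of $\Pi$ for every $h$. Two orthonormal functions $\varphi_1,\varphi_2$ in that eigenspace would then satisfy $\varphi_1\varphi_2=0$ and $\varphi_1^2=\varphi_2^2$ almost everywhere, which is impossible.

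Thus all $\lambda_i$ are simple on a nonempty open set. On this set, the condition that the $i$-th eigenfunction is orthogonal to $w^{1/2}$ is closed. Finitely many such conditions cover the set. So one of them, with index $i$, holds throughout a nonempty open set $\mathcal O$.

*Step 2: a consequence of staying hidden.* For $w\in\mathcal O$, let $\lambda=\lambda_i(w)$ have unit eigenfunction $\varphi$. Put $V=\lambda/w$ and $u=w^{1/2}\varphi$. The operator

$$V-T=w^{-1/2}(\lambda-L_w)w^{-1/2}$$

has kernel $\mathbb Ru$ and range $u^\perp$. Since $\int u=0$, there is $y\in L^2$ with $(V-T)y=1$. Since $\int Vu^2=\lambda\ne0$, we can add a multiple of $u$ to $y$ to arrange $\int Vuy=0$.

Differentiate along $we^{sh}$ at $s=0$. This gives $V'=(\lambda'/\lambda-h)V$, $(V-T)u'=-V'u$ and $\int u'=0$. Hence

$$0=\langle(V-T)y,u'\rangle=-\int V'uy=\int hVuy .$$

As $h$ is arbitrary, we have shown that for every $w\in\mathcal O$,

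$$(V-T)y=1\quad\text{has a solution with } uy=0\text{ almost everywhere.}\tag{2}$$

*Step 3: a contradiction.* Fix $w\in\mathcal O$, and let $\Omega=\{u\ne0\}$, so that $\mu(\Omega)>0$. For small real $s$, put $V_s=V+s1_{\Omega^c}$ and $w_s=\lambda/V_s\in\mathcal O$. Then $(V_s-T)u=0$, so $\lambda$ is an eigenvalue of $L_{w_s}$. By continuity and simplicity, it is $\lambda_i(w_s)$. By (2), there is $y_s$ supported on $\Omega^c$ with $(V_s-T)y_s=1$. In particular, $\Omega^c$ is not null.

Let $H$ be the compression of $V-T$ to $L^2(\Omega^c)$, and let $a=(T1_\Omega)|_{\Omega^c}$. Restricting the equation to $\Omega^c$, and separately integrating it over $\Omega$, gives

$$(H+s)y_s=1,\qquad\langle a,y_s\rangle=-\mu(\Omega).$$

The operator $H$ is self-adjoint and is a compact perturbation of an invertible operator. So $H+s$ is invertible for small $s\ne0$, and $\int_{\Omega^c}a\,(H+s)^{-1}1$ equals $-\mu(\Omega)$ on an open real interval. This function is holomorphic on the union of that interval with $\mathbb C\setminus\mathbb R$, so it is constant there. But it tends to $0$ as $s\to i\infty$, a contradiction. ∎

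### B.2 Proof for Theorem 4.1

Suppose the theorem fails for some $\theta_0,\delta$. Then for every $K$ there are $n=n_K\ge K^3$ and a graph $G_K$ on $N=n+K$ nodes such that

$$\Pr\big(G_K^{-K}\text{ is not }(\theta_0,n^{-K})\text{-controllable}\big)>\delta.\tag{3}$$

By (F1), along a subsequence $G_K$ is represented by a kernel $W_K$ with $\|W_K-W\|_\square\to0$ for some graphon $W$. Here $[0,1]$ is partitioned into $N$ cells of equal measure, one per node, and $W_K$ is constant on products of cells. By (F2), $T_{W_K}\to T_W$ in operator norm. All limits below are along this subsequence.

Choose $\theta\in(0,\theta_0)$ and $\kappa\in(0,\theta/3)$ such that no eigenvalue of $PT_WP$ has modulus within $3\kappa$ of $\theta$. Let $m$ count its eigenvalues of modulus greater than $\theta$. Define

$$\Sigma=\{\lambda\in[-1,1]:\big||\lambda|-\theta\big|\ge2\kappa\},\qquad\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,\Sigma)>\kappa\}.$$

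The set $\mathcal D$ is connected and contains the boundary $\mathcal C$ of the annulus $\theta<|z|<3$.

Deleting $K$ nodes moves a graph by at most $2K/n$ in cut distance. By (F2), for large $K$, the centered operators of $G_K$ and of all its $K$-node-deleted subgraphs have spectrum in $\Sigma$, with exactly $m$ eigenvalues of modulus greater than $\theta$. If $m=0$, this already contradicts (3). So assume $m\ge1$.

**Step 1: an analytic certificate.** Let $U$ be $W_K$ or $W$. For a complex measure $\nu$ of total mass $1$, define the following on bounded Borel functions with the supremum norm:

$$T_\nu x=\int U(\cdot,y)x(y)\,\nu(dy),\quad P_\nu x=x-\int x\,d\nu,\quad M_\nu=P_\nu T_\nu P_\nu,\quad b_\nu=P_\nu T_\nu1.$$

The operator $M_\mu$ maps $L^2(\mu)$ into bounded functions with norm at most $2$. For $z\in\mathcal D$, its $L^2$ resolvent $R(z)$ has norm at most $1/\kappa$, and $|z|>\kappa$. Its resolvent on bounded functions is $(I+M_\mu R(z))/z$, which thus has norm at most $(1+2/\kappa)/\kappa$.

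Also, $\|M_\nu-M_\mu\|=O(\|\nu-\mu\|)$ near $\mu$, where measures carry the total variation norm. By the Neumann series, there is $\rho\in(0,1/2)$ such that

$$g_U(z,\nu)=\int b_\nu\,(z-M_\nu)^{-1}b_\nu\,d\nu$$

is bounded for $z\in\mathcal D$ and $\|\nu-\mu\|<\rho$. Neither $\rho$ nor the bound depends on $K$. The function is jointly holomorphic in $z$ and in any finitely many parameters on which $\nu$ depends affinely. Its Laurent coefficients at infinity are $\int b_\nu M_\nu^\ell b_\nu\,d\nu$. They are polynomials in the *path integrals*

$$\int U(y_0,y_1)\cdots U(y_{j-1},y_j)\,\nu(dy_0)\cdots\nu(dy_j).$$

Define

$$\Psi_U(\nu)=\det\left(\frac1{2\pi i}\oint_{\mathcal C}z^{j+j'}g_U(z,\nu)\,dz\right)_{0\le j,j'<m}.$$

For points $x_1,\dots,x_K$, put

$$\nu_x=\frac1n\Big(N\mu-\sum_{i=1}^K\delta_{x_i}\Big),\qquad\text{so that}\quad\|\nu_x-\mu\|\le2K/n.$$

If the points lie in distinct cells, $\nu_x$ gives mass $0$ to those cells and $1/n$ to each other cell. Its path integrals are then those of the graph with the corresponding nodes deleted. In terms of all eigenpairs of that graph,

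$$g_{W_K}(z,\nu_x)=\sum_i\frac{\langle v_i,b\rangle^2}{z-\lambda_i}$$

for large $z$, and hence on $\mathcal D$. The residue theorem and the Vandermonde determinant give

$$\Psi_{W_K}(\nu_x)=\prod_{i\le m}\langle v_i,b\rangle^2\prod_{i<i'\le m}(\lambda_i-\lambda_{i'})^2.\tag{4}$$

**Step 2: the certificate does not vanish identically.** By Lemma B.1, take a $\theta$-good $w=1+\xi$ with $\int\xi=0$ and $\sup|\xi|<\rho$ sufficiently small. On $L^2(w\mu)$, the operator $M_{w\mu}$ is unitarily equivalent to the compression of $L_w$ to $(w^{1/2})^\perp$, extended by zero. This is close to $PT_WP$ in norm. So its spectrum lies in $\Sigma$, it has $m$ eigenvalues of modulus greater than $\theta$, and the product formula (4) also holds for $\Psi_W(w\mu)$.

If this product were zero, some eigenvector $v$ with $|\lambda|>\theta$ would be orthogonal to $b_{w\mu}$. It is also orthogonal to $1$. Then $T_{w\mu}v$ has mean zero under $w\mu$, so $T_{w\mu}v=\lambda v$. The eigenfunction $w^{1/2}v$ of $L_w$ would contradict goodness.

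Therefore $\psi(s)=\Psi_W((1+s\xi)\mu)$ is holomorphic near the closed unit disc, and $\psi(1)\ne0$. Let $q\ge0$ be its order of vanishing at $0$.

**Step 3: convergence of derivatives.** Let $\mu^\pm=(1\pm\xi)\mu$. For $a=1,\dots,q$, let $\alpha_a$ be an empirical measure of $\mu^-$ minus an empirical measure of $\mu^+$. Suppose all points are independent and all sample sizes tend to infinity with $K$. Let $\nu_K$ be any measure of mass $1$ with $\|\nu_K-\mu\|\le2K/n$, possibly depending on these points. We claim that

$$F_K(s):=\Psi_{W_K}\Big(\nu_K+\sum_as_a\alpha_a\Big)\longrightarrow\psi\Big(-2\sum_as_a\Big)\tag{5}$$

in probability, uniformly near $0\in\mathbb C^q$, together with each derivative.

Each path integral is a polynomial in $s$. In its coefficients, replacing $\nu_K$ by $\mu$ costs $o(1)$. Replacing the empirical measures by $\mu^\pm$ costs $o(1)$ in probability, by Chebyshev's inequality: the integrand is bounded, and only a vanishing fraction of tuples, or of pairs of tuples, repeat a sample point. We can then replace $W_K$ by $W$, using convergence in operator norm. Since $\mu^--\mu^+=-2\xi\mu$, every Laurent coefficient of $g_{W_K}$ converges in probability to that of $g_W(z,(1-2\xi\sum_as_a)\mu)$.

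From any subsequence, extract a further one along which all these coefficients converge almost surely. The functions $g_{W_K}$ are uniformly bounded on $\mathcal D$ times a fixed polydisc, and $\mathcal D$ is connected. Montel's theorem and the identity theorem give locally uniform convergence. Contour integration gives (5), and Cauchy's estimates give the derivatives.

**Step 4: anti-concentration.** For independent uniform $x_1,\dots,x_K$, we show that

$$p_K:=\Pr\big(|\Psi_{W_K}(\nu_x)|\le n^{-q-1}\big)\longrightarrow0.\tag{6}$$

For $q=0$, this follows from (5). For $q\ge1$, we use the decoupling method of Costello et al. (2006).

Split the $K$ indices into $q$ blocks whose sizes differ by at most one. For each index, draw independent points $x_i^+\sim\mu^+$ and $x_i^-\sim\mu^-$. Independently, let $B_a$ be binomial with success probability $1/2$ and as many trials as block $a$ has indices. Use $x_i^+$ for the first $B_a$ indices of block $a$, and $x_i^-$ for the others. Since $\mu=(\mu^++\mu^-)/2$, the resulting multiset is distributed as $K$ independent uniform points. Call its measure $\nu(B)$.

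Let $B'$ be an independent copy of $B$. For $\omega\in\{0,1\}^q$, let $B^\omega$ use $B'_a$ where $\omega_a=1$ and $B_a$ elsewhere. Condition on the points, apply Cauchy–Schwarz once in each coordinate, and then average using Jensen's inequality. This gives

$$\Pr\big(|\Psi_{W_K}(\nu(B^\omega))|\le n^{-q-1}\text{ for all }\omega\big)\ge p_K^{2^q}.\tag{7}$$

With probability tending to $1$, we have $|B'_a-B_a|\ge K^{1/4}$ for every $a$. Condition on such $B,B'$. Then

$$\nu(B^\omega)=\nu(B)+\sum_a\omega_as_a\alpha_a,\qquad s_a=\frac{B'_a-B_a}n,$$

where $\alpha_a$ averages $\delta_{x_i^-}-\delta_{x_i^+}$ over the indices of block $a$ that switch. Step 3 applies with $\nu_K=\nu(B)$, and $1/n\le|s_a|\le K/n\to0$. Integrating $\partial_1\cdots\partial_qF_K$ over the box with sides $s_a$ gives

$$\Big|\sum_\omega(-1)^{|\omega|}\Psi_{W_K}(\nu(B^\omega))\Big|=\Big(2^q|\psi^{(q)}(0)|+o_{\Pr}(1)\Big)\prod_a|s_a|.$$

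With probability tending to $1$, this is at least $|\psi^{(q)}(0)|\,n^{-q}$. On the event in (7), it is at most $2^qn^{-q-1}$. So that event has probability tending to $0$, which proves (6).

**Step 5: conclusion.** The points lie in distinct cells with probability at least $1-K^2/N\to1$. Conditionally on this, they select a uniform set of $K$ nodes. Every factor in (4) is at most $4$. By (6), with probability tending to $1$, every factor is therefore at least $4^{-m^2}n^{-q-1}$. For large $K$ this exceeds $n^{-2K}$. Since $\theta<\theta_0$, this contradicts (3). ∎

### B.3 Proof for Proposition 4.3

On centered features of full rank, BatchNorm is right multiplication by an invertible diagonal matrix. Also, $P(2X\pm SX)=(2I\pm M)X$ for centered $X$. This proves the statement about spans.

*Message passing.* The spectrum of $2I\pm M$ lies in $[1,3]$. Multiplying by it does not decrease the Gram determinant, and the resulting squared column norms sum to at most $9r$. By the AM–GM inequality, the following BatchNorm divides the determinant by at most $(9+\gamma)^r$. So $\Phi$ increases by at most $r\log10\le3r$.

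*One step of a sweep.* Let $Y=XQ$ have squared column norms $a_i$, so that $\sum_ia_i\le r$. Put $\eta_i=\sqrt{a_i+\gamma}-1$. The inequality $\log x\le x-1-(\sqrt x-1)^2$ gives

$$\Phi(\operatorname{BN}(Y))-\Phi(Y)=\sum_i\log(a_i+\gamma)\le r\gamma-|\eta|^2 .$$

Moreover,

$$\|\operatorname{BN}(Y)-Y\|^2=\sum_i\frac{a_i\eta_i^2}{a_i+\gamma}\le|\eta|^2.$$

*A whole sweep.* Let $X$ be the input of the sweep, and let $E$ be the sum of $|\eta|^2$ over its at most $r^2$ steps. The change in $\Phi$ is at most $r^3\gamma-E$. If $E>1/(144r^4)$, then $\Phi$ decreases by at least $1/(288r^4)$.

Otherwise, let $u$ be a column of one of the matrices $Q$. Just before that step, the current features $X'$ satisfy $|\|X'u\|-1|\le|\eta|+\sqrt\gamma$. Adding the earlier displacements gives

$$\big|\|Xu\|-1\big|\le r\sqrt E+\sqrt\gamma\le\frac1{6r}.$$

Hence $|u^\top\Gamma(X)u-1|\le1/(2r)$ for all coordinate vectors $u=e_i$ and all $u=(e_i\pm e_j)/\sqrt2$. By polarization, every entry of $\Gamma(X)-I$ has modulus at most $1/(2r)$, so $\Gamma(X)\succeq I/2$. After the sweep, $\Phi\le r\log2+r^3\gamma\le r$.

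In both cases, a sweep takes $\Phi$ to at most $\max\{r,\Phi-1/(288r^4)\}$. So $1152r^5$ sweeps take it to at most $\max\{r,\Phi-4r\}$. Combining this with the increase of at most $3r$ proves the claim. ∎

### B.4 Proof for Proposition 4.4

The large eigenvalues are simple, so we may assume $v=v_i$. Use the copy of (1) with width $m\le k$ and the sign of $\lambda_i$.

We have $PS^{j+1}\mathbf 1=M(PS^j\mathbf 1)+\langle\mathbf 1,S^j\mathbf 1\rangle b$. So the matrices $P[S\mathbf 1,\dots,S^m\mathbf 1]$ and $[b,Mb,\dots,M^{m-1}b]$ differ by a unit triangular factor. Projecting the latter onto $v_1,\dots,v_m$ can only decrease its Gram determinant. The projected determinant is the product in (4), which is at least $\tau^{m(m+1)}$. BatchNorm divides each column by at most $\sqrt2$. Hence

$$\Phi(X^{(0)})\le m\log2+m(m+1)\log(1/\tau).$$

By Proposition 4.3, $\Phi(X^{(t)})\le m$ for the stated $t$. The trace of $\Gamma(X^{(t)})$ is at most $m$, so any $m-1$ of its eigenvalues have product at most $e$. Its smallest eigenvalue is therefore at least $e^{-m-1}$.

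Let $p(z)=\prod_{i'\ne i}(z-\lambda_{i'})$, a polynomial of degree $m-1$. By Proposition 4.3, the span of $X^{(t)}$ contains

$$(2I\pm M)^tp(M)b=(2+|\lambda_i|)^tp(\lambda_i)\langle v_i,b\rangle\,v_i+y.$$

Here $y$ involves only eigenvalues of modulus at most $\theta$, so $\|y\|\le2^{m-1}(2+\theta)^t$. Since $|p(\lambda_i)\langle v_i,b\rangle|\ge\tau^m$,

$$\operatorname{dist}(v_i,\operatorname{span}X^{(t)})\le(2/\tau)^m\Big(\frac{2+\theta}{2+2\theta}\Big)^t\le(2/\tau)^ke^{-\theta t/4}.$$

The orthogonal projection of $v_i$ onto this span has norm at most $1$. Its coefficient vector thus has norm at most $e^{(m+1)/2}\le e^k$. ∎

### B.5 Proof for Proposition 5.1

By (F1), $f$ is uniformly continuous. Choose $\theta$ so that a cut distance of at most $12\theta$ changes $f$ by at most $\epsilon/2$.

*A soft partition.* Let $R=4\sqrt d/\theta^2$. Triangulate $[-R,R]^d$ with simplices of diameter at most $\theta e^{-k}/2$, and call the vertices $\zeta_a$. Let $\chi_a$ be the hat function of $\zeta_a$, composed with coordinatewise clipping to the cube. These functions are nonnegative, sum to $1$, and are computed by an MLP by (F5).

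Let $z_i$ be row $i$ of $Z$. Split node $i$ into pieces $(i,a)$ of mass $\chi_a(z_i)/n$, and keep the kernel $A_{ii'}$ between pieces. This represents the same graphon, and it preserves the nonzero eigenpairs of $M$. On the split space, let $\Pi$ be conditional expectation given $a$.

*The partition is weakly regular.* Let $v$ be a unit eigenvector with $|\lambda|\ge2\theta$. From $v=PSv/\lambda$ we get $\max_i|v(i)|\le1/\theta$. Let $g(z)$ be $c^\top z$ clipped to $[-1/\theta,1/\theta]$. Then $\|v-g(Z)\|\le\theta$.

If $z_i$ lies in the cube and $\chi_a(z_i)>0$, then $|g(z_i)-g(\zeta_a)|\le\theta/2$. The other nodes have total mass at most $d/R^2$, and there the difference is at most $2/\theta$. So $g(z_i)$ and $g(\zeta_a)$ are within $\theta$ in $L^2$. It follows that $\|(I-\Pi)v\|\le2\theta$. The same argument gives $\|(I-\Pi)S\mathbf 1\|\le2\theta$.

Since $I-\Pi$ annihilates constants,

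$$(I-\Pi)S=(I-\Pi)M+(I-\Pi)S(I-P).$$

The second term has norm at most $2\theta$. In the first term, the eigenvalues of modulus less than $2\theta$ contribute at most $2\theta$. The others contribute at most $2\theta(\sum\lambda^2)^{1/2}\le2\theta$ in Hilbert–Schmidt norm. Therefore

$$\|S-\Pi S\Pi\|_{\rm op}\le2\|(I-\Pi)S\|_{\rm op}\le12\theta.$$

Put

$$p_a=\langle\chi_a(Z),\mathbf 1\rangle,\qquad e_{aa'}=\langle\chi_a(Z),S\chi_{a'}(Z)\rangle.$$

The kernel of $\Pi S\Pi$ is the step graphon $W_{p,e}$ with part sizes $p_a$ and values $e_{aa'}/(p_ap_{a'})$, where empty parts are ignored. By (F2), $\delta_\square(G,W_{p,e})\le12\theta$. So $|f(G)-f(W_{p,e})|\le\epsilon/2$.

*The readout.* Consider the compact set of pairs $(p,e)$ in which $p$ is a probability vector and $0\le e_{aa'}=e_{a'a}\le p_ap_{a'}$. If the parts are laid out as consecutive intervals, then $(p,e)\mapsto W_{p,e}$ is continuous in $L^1$, by bounded convergence. By Tietze's theorem and (F5), some MLP approximates $f(W_{p,e})$ within $\epsilon/4$ on this set.

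One message-passing step provides $S\chi_{a'}(Z)$, whose entries lie in $[0,1]$. A row-wise MLP approximates the required products to any uniform accuracy, and mean pooling then approximates $(p,e)$. The final MLP is Lipschitz, so this accuracy can be chosen to cost at most $\epsilon/4$. ∎

### B.6 Proofs for Theorem 5.2 and Corollary 5.3

Apply Proposition 5.1 with $\epsilon/2$ to obtain $\theta$ and a head. Set $\gamma_0=1/(288k^7)$, and let $\mathcal N_t$ be this head applied to $Z^{(t)}$.

By Theorem 4.1, there are $K$ and $C'$ such that, for large $n$, $G^{-K}$ is $(\theta,n^{-C'})$-controllable with probability at least $1-\delta$. On this event, Proposition 4.4 gives the hypothesis of Proposition 5.1 for all $t\ge C\log n$, where $C$ depends only on $\theta$ and $C'$. So the output is within $\epsilon/2$ of $f(G^{-K})$. Finally, $\delta_\square(G,G^{-K})\le2K/n$, so $|f(G)-f(G^{-K})|\le\epsilon/2$ for large $n$. This proves the theorem.

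For part 1 of the corollary, $G_n$ has the law of $G_{n+K}^{-K}$. Apply the theorem conditionally on $G_{n+K}$, and then use (F3) and the uniform continuity of $f$. For part 2, clipping does not increase the error, so the average has error at most $\epsilon+\delta(\max f-\min f)\le2\epsilon$. ∎

### B.7 Proof for Proposition 5.4

Take two parts of sizes $n/2+\lfloor K/2\rfloor$ and $n/2+\lceil K/2\rceil$. Let one graph consist of cliques with loops on these parts, and let the other be complete bipartite between them. Their triangle densities are $1/4+o(1)$ and $0$.

1. With probability $2^{-K}\binom K{\lfloor K/2\rfloor}+o(1)$, exactly $n/2$ nodes survive in each part. In that case both graphs satisfy $S\mathbf 1=\mathbf 1/2$. By induction over layers, all their nodes carry the same features, so the two outputs agree. This common value misses one of the two targets by more than $1/10$.

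2. After any deletion, both graphs satisfy $\|S\mathbf 1-\mathbf 1/2\|\le K/n$. Compare either one with the graph whose weights all equal $1/2$. On that graph, all nodes carry one feature vector $\bar x_\ell$ at layer $\ell$. Let $e_\ell$ be the distance between the two feature matrices. A row-wise layer gives

$$|\bar x_{\ell+1}|\le\Lambda(1+2|\bar x_\ell|),\qquad e_{\ell+1}\le\Lambda\big(2e_\ell+|\bar x_\ell|K/n\big).$$

   BatchNorm is $\gamma^{-1/2}$-Lipschitz and sends constant columns to zero. With $\beta=\max\{3\Lambda,\gamma^{-1/2}\}$, induction gives $|\bar x_\ell|\le\beta^\ell$ and $e_\ell\le\beta^\ell K/n$. If $\ell\le\log n/(2\log\beta)$, the outputs for both graphs and all deletions are within $o(1)$ of one common value. For one of the two graphs, every such output misses the target by more than $1/10$. ∎
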